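# EXACT MINIMAX RATES FOR RELATIVE ERROR REGRESSION UNDER η-WEAK DEPENDENCE WITHOUT JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the pointwise and uniform minimax rates of relative error regression for stationary η-weakly dependent data, with no assumption on joint densities. The covariate has a bounded density on $\mathbb R^d$, the response is bounded away from zero near the estimation set, and the model has Hölder smoothness $s$. If $\eta_k=O(e^{-ak^b})$, the two rates are $(n^{-1}\ln^{1/b}n)^{s/(2s+d)}$ and $(n^{-1}\ln^{1+1/b}n)^{s/(2s+d)}$. If $\eta_k=O(k^{-a})$ with $a>1$, both equal $n^{-s/(2s+d+d/a)}$, so uniform estimation costs no logarithm. The main tool is a Fuk–Nagaev inequality for maxima of kernel sums in which neither the Lipschitz constant of the rescaled kernel nor the number of locations appears. We also show that adapting to both smoothness and dependence can cost a power of $n$.

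*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 62M10, 60E15, 62C20.

*Key words and phrases.* η-dependence, Fuk–Nagaev inequality, minimax rate, relative error regression, uniform convergence.

## 1. Introduction

When a positive response $Y$ is predicted from a covariate $X$, a few large values can dominate the squared error. One may then minimize the relative error $E[((Y-r(x))/Y)^2\mid X=x]$. Park and Stefanski [11] showed that the minimizer is

$$r(x)=\frac{E(Y^{-1}\mid X=x)}{E(Y^{-2}\mid X=x)},\tag{1.1}$$

and Jones et al. [10] estimated it by kernel smoothing from independent data.

Many time series are not mixing but are weakly dependent in the sense of Doukhan and Louhichi [6]. Kernel estimation in that setting was developed in [7] and [1]. Ragache and Wintenberger [14] obtained uniform rates for density estimation, assuming bounded joint densities or a particular dynamical structure. For $\eta_k=O(e^{-ak^b})$ their rate is $(n^{-1}\ln^{2+2/b}n)^{s/(2s+d)}$. For $\eta_k=O(k^{-a})$ they need $a\ge4$ and $s>2d$, and they ask for the minimax rates. Joint densities are also assumed in the recent adaptive results of [2]. For absolutely regular sequences, Viennet [18] avoided this assumption in the integrated risk.

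Djeniba, Leulmi and Mezhoud [5] studied the kernel estimator of (1.1) under geometric η-dependence. Using the inequality of [9], they state the rate of the independent case when $(X_1,X_2)$ has a density and $nh_n^{6+\xi}\to\infty$. Their simulations use the Bernoulli shift $X_t=(X_{t-1}+\epsilon_t)/2$, for which no pair $(X_0,X_k)$ has a density. This raises the question of what weak dependence guarantees by itself.

We answer it with matching upper and lower bounds. Under the hypotheses of Section 3, the minimax rates are as follows; the first line gives the classical rates [16] for comparison.

| Dependence | Pointwise | Uniform |
|---|---|---|
| independent data | $n^{-\frac{s}{2s+d}}$ | $(n^{-1}\ln n)^{\frac{s}{2s+d}}$ |
| $\eta_k\le Ae^{-ak^b}$ | $(n^{-1}\ln^{1/b}n)^{\frac{s}{2s+d}}$ | $(n^{-1}\ln^{1+1/b}n)^{\frac{s}{2s+d}}$ |
| $\eta_k\le Ak^{-a}$, $a>1$ | $n^{-\frac{s}{2s+d+d/a}}$ | $n^{-\frac{s}{2s+d+d/a}}$ |

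The last line is the difficult one. Weak dependence controls only Lipschitz functions, so the usual covariance bound for a kernel of bandwidth $h$ loses a factor $1/h$. A union bound over $h^{-d}$ locations then loses a further power. Theorem 3.1 removes both losses. The idea is that a cluster of $\lambda$ visits to a small cube, spread over a time $\ell$, is already detectable in a cube of volume about $\lambda/\ell$. It can therefore be tested with a function whose Lipschitz constant does not involve $h$.

Section 2 gives the definitions. Section 3 contains the maximal inequality and the rates. Section 4 proves the lower bounds and the obstruction to adaptation, and the Appendix proves three technical lemmas.

## 2. Definition and estimation

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathbb R^d\times(0,\infty)$. Lipschitz constants refer to the $\ell^1$ norm. The sequence is *η-weakly dependent* with coefficients $(\eta_k)_{k\ge1}$ if

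$$|\mathrm{Cov}(\varphi_1(Z_{s_1},\dots,Z_{s_u}),\varphi_2(Z_{t_1},\dots,Z_{t_{u'}}))|\le\big(u\|\varphi_2\|_\infty \mathrm{Lip}\,\varphi_1+u'\|\varphi_1\|_\infty \mathrm{Lip}\,\varphi_2\big)\eta_k\tag{2.1}$$

for all bounded Lipschitz $\varphi_1,\varphi_2$ and all $s_1\le\dots\le s_u\le s_u+k\le t_1\le\dots\le t_{u'}$.

We estimate $r$ on $\mathcal S=[0,1]^d$ and put $\Lambda=[-1,2]^d$. Let $f$ be the density of $X_0$ and $g_l(x)=f(x)E(Y_0^{-l}\mid X_0=x)$ for $l=1,2$, so that $r=g_1/g_2$. Fix $B\ge3^{d+2}$. For $h\in(0,1]$, set

$$\widehat g_l(x)=\frac1{nh^d}\sum_{t=1}^nY_t^{-l}K\Big(\frac{x-X_t}{h}\Big),\qquad \widehat r(x)=\frac{\widehat g_1(x)}{\max(\widehat g_2(x),1/(2B))}.\tag{2.2}$$

This is the estimator of [10, 5] with a floor on the denominator.

We write $|\cdot|_q$ for the $\ell^q$ norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The constants $c,C>0$ may change from line to line. They depend only on the parameters in the hypotheses and on the exponents fixed in each proof.

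## 3. Main results

We use the following hypotheses.

- $(H_1)$ $\eta_k\le Ak^{-a}$, where $A>0$ and $a>1$.
- $(H_1')$ $\eta_k\le A\exp(-ak^b)$, where $A,a,b>0$.
- $(H_2)$ $X_0$ has a density $f\le B$ on $\mathbb R^d$.
- $(H_3)$ $Y_0\ge1/B$ almost surely on $\{X_0\in\Lambda\}$.
- $(H_4)$ $g_1$ and $g_2$ have Hölder norm of order $s>0$ at most $B$ on $\Lambda$, and $g_2\ge1/B$ on $\mathcal S$.
- $(H_5)$ $K$ is $C^{d+1}$, is supported in $[-1,1]^d$ and has integral one. Its moments of orders $1,\dots,\lceil s\rceil-1$ vanish.

Only $(H_1)$ and $(H_1')$ involve more than one observation. The upper tail of $Y$ is unrestricted. The forecasting example of [5] satisfies $(H_1')$ with $b=1$, and it satisfies $(H_2)$–$(H_4)$ near any point of $(0,1)$ after an affine change of covariate.

### 3.1. A maximal inequality

Call $\phi_1,\dots,\phi_m:\mathbb R^{d+1}\to[-1,1]$ an *$h$-localized family* if:

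- $m\le(2/h)^d$ and $\mathrm{Lip}\,\phi_i\le1/h$;
- $\phi_i(x,y)=0$ for $|x-x_i|_\infty>h$, where the $x_i$ are distinct points of a translate of $h\mathbb Z^d$.

At most $3^d$ of the $\phi_i$ are nonzero at any point. Put

$$p=h^d,\qquad v=p^{1-1/a},\qquad S_n=(S_{n,i})_{i\le m},\qquad S_{n,i}=\sum_{t=1}^n\big(\phi_i(Z_t)-E\phi_i(Z_t)\big).$$

**Theorem 3.1.** *Assume $(H_1)$ and $(H_2)$, and let $2<\nu<1+a$ and $q>0$. There is $C=C(A,a,B,d,\nu,q)$ such that, for every $h\in(0,1]$, every $h$-localized family, every $n\ge1$ and every $\lambda>0$,*

$$P\Big(\max_{i\le m}|S_{n,i}|\ge\lambda\Big)\le C\Big(\frac{nv}{\lambda^2}\Big)^{q/2}+\frac{Cn}{\lambda^{\nu}}.\tag{3.1}$$

*In particular, $E\max_i|S_{n,i}|\le C(\sqrt{nv}+n^{1/\nu})$.*

For a single function of a strongly mixing sequence, Rio's inequalities [15] give a bound of this form, with $\nu=1+a$. Here it holds for the maximum, and under (2.1) alone. Summing the usual covariance bound $C\min(p,\eta_k/h)$ would give the variance factor $vh^{-1/a}$ instead of $v$.

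*Proof.* We may assume that $\lambda\ge1$ and that $q$ is as large as we wish, since (3.1) is trivial when $\lambda^2\le nv$. Set

$$\kappa=\min\Big(1,\frac{a-1}4\Big),\qquad\beta=\frac{\min(1,a-1)}2,\qquad\gamma=\frac{a-1}{2a}.$$

Choose $\varepsilon\in(0,1/8)$ so small that

$$\begin{gathered}(\beta-4\varepsilon)(a-1)\ge2\varepsilon,\qquad(1-4\varepsilon)(a-1)\ge\beta+2\varepsilon,\\ (1-\varepsilon)(1+a)\ge\nu,\qquad(1-2\varepsilon)a\ge1+\varepsilon.\end{gathered}\tag{3.2}$$

Take $q$ even with $q\kappa>2a$ and $q\varepsilon\ge1+a$. Then $m^{1/q}\le Cp^{-\varepsilon}$.

Let $N_i$ be the number of $t\in[1,n]$ with $|X_t-x_i|_\infty\le h$, and let $H_n(\mu)=\#\{i:N_i\ge\mu\}$. Let $\sigma(n)=(\|S_{n,i}\|_2)_{i\le m}$. Lemmas 5.2 and 5.3 show that

$$EH_n(\mu)^\kappa\le Cn\mu^{-1-a}\quad\text{for }\mu\ge C_\varepsilon np^{1-\varepsilon},\tag{3.3}$$

$$|\sigma(n)|_q\le C\sqrt{nv}.\tag{3.4}$$

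Since $N_i$ is an integer, for every $M>0$ we have

$$N_i\le2M+2\sum_{\mu\in\{1,2,4,\dots\},\ \mu\ge M}\mu\,1_{\{N_i\ge\mu\}}.\tag{3.5}$$

The function $G(n)=\|\min(|S_n|_q,\lambda)\|_q$ is subadditive in $n$. By Markov's inequality it suffices to prove

$$G(n)\le C\sqrt{nv}+Cn^{1/q}\lambda^{1-\nu/q}.\tag{3.6}$$

Put $\rho=\lambda^{1-\varepsilon}$, so that $\rho\le\lambda^{1-\nu/q}$. Let $\ell_0$ be the largest power of two not exceeding $\rho p^{-1+2\varepsilon}$.

• **Short blocks.** Let $n\le\ell_0$ and $M=C_\varepsilon np^{1-\varepsilon}$. Then $Mm^{1/q}\le C\rho$. Since $|S_{n,i}|\le N_i+Cnp$, (3.5) gives

$$|S_n|_q\le C\rho+2\sum_{\mu}\mu H_n(\mu)^{1/q}.$$

For every integer $H\ge0$,

$$\min(\mu H^{1/q},\lambda)^q\le\lambda^q\min(1,\mu/\lambda)^{q\kappa}H^\kappa.$$

Apply (3.3) and Minkowski's inequality. As $q\kappa>1+a$, the sum over $\mu$ is geometric on both sides of $\lambda$. Hence

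$$G(n)\le C\rho+C\lambda(n\lambda^{-1-a})^{1/q}\le Cn^{1/q}\lambda^{1-\nu/q}.\tag{3.7}$$

• **Doubling with a gap.** We use a recursion of the kind familiar for $\rho$-mixing sequences (see [12]). For $j\ge0$, let $\ell=2^j\ell_0$ and $k=2^{-\lfloor\gamma j\rfloor}\ell$. Then

$$\ell_0\le k\le\ell,\qquad k/\ell\le2^{1-\gamma j},\qquad k^{-a}\le\ell_0^{-a}2^{-j(1+a)/2}.\tag{3.8}$$

Let $U$ and $U'$ be the centered sums over $[1,\ell]$ and $[\ell+k+1,2\ell+k]$. Then

$$S_{2\ell}-(U+U')\ \text{ is a difference of two vectors distributed as }S_k.\tag{3.9}$$

With $\xi$ uniform on $[0,1)^m$ and independent of the data, set

$$\widetilde U=\rho m^{-1/q}\lfloor m^{1/q}U/\rho+\xi\rfloor,$$

the floor being taken coordinatewise. Define $\widetilde U'$ in the same way with an independent $\xi'$. Each coordinate moves by at most $\rho m^{-1/q}$, so $|\widetilde U-U|_q\le\rho$.

Lemma 5.1 applies with $L=Cm^{1/q}/(\rho h)$. By (3.2), (3.8) and $h\ge p$,

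$$\omega:=\ell L\eta_k\le C\ell\,2^{-j}\rho^{-1-a}p^{(1-2\varepsilon)a-1-\varepsilon}\le C\ell\,2^{-j}\lambda^{-\nu}.\tag{3.10}$$

Let $V=\widetilde U1_{\{|\widetilde U|_q\le\lambda\}}$, and define $V'$ likewise. Put $\widetilde G=\|\min(|\widetilde U|_q,\lambda)\|_q\le G(\ell)+\rho$. Since $\widetilde G^q=E|V|_q^q+\lambda^qP(|\widetilde U|_q>\lambda)$ and $q$ is even,

$$E\min(|\widetilde U+\widetilde U'|_q,\lambda)^q\le2\widetilde G^q+\sum_{u=1}^{q-1}\binom qu\sum_iE\,V_i^u(V_i')^{q-u}.\tag{3.11}$$

• **The cross terms.** Log-convexity of moments and Hölder's inequality give

$$\sum_iE|V_i|^u\,E|V_i|^{q-u}\le\sum_i\|V_i\|_2\|V_i\|_q^{q-1}\le(|\sigma(\ell)|_q+\rho)\,\widetilde G^{q-1}.$$

For the covariances we interpolate, in the spirit of [3]. Define, without complex conjugation,

$$\Gamma(z)=\sum_i\mathrm{Cov}\big((\mathrm{sgn}V_i)^u|V_i|^{qz},\ (\mathrm{sgn}V_i')^{q-u}|V_i'|^{q(1-z)}\big),$$

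where an expression is zero if its sign factor is zero. This function is entire, because $V$ and $V'$ take finitely many values. Young's inequality gives $|\Gamma|\le2\widetilde G^q$ on $0\le\Re z\le1$. On $\Re z=1/2$, both vectors have $\ell^2$ norm at most $\lambda^{q/2}$, so Lemma 5.1 gives $|\Gamma|\le C\Delta^q$ with $\Delta=\lambda\omega^{1/q}$. By the three lines theorem, with $u_*=\min(u,q-u)$,

$$|\Gamma(u/q)|\le C\widetilde G^{q-2u_*}\Delta^{2u_*}\le C(\widetilde G^{q-1}\Delta+\Delta^q).$$

Therefore (3.11) is at most $\big(2^{1/q}\widetilde G+C(|\sigma(\ell)|_q+\rho+\Delta)\big)^q$. Using (3.4), (3.9) and (3.10), we obtain

$$G(2\ell)\le2^{1/q}G(\ell)+2G(k)+C\sqrt{\ell v}+C\ell^{1/q}2^{-j/q}\lambda^{1-\nu/q}.$$

• **Conclusion.** Nonnegative sequences satisfy the elementary implication

$$y_{j+1}\le y_j+\tau_j\max_{i\le j}y_i+e_j\ \ (j\ge0)\quad\Longrightarrow\quad y_j\le\exp\Big(\sum_i\tau_i\Big)\Big(y_0+\sum_{i<j}e_i\Big).\tag{3.12}$$

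Apply it to $y_j=G(2^j\ell_0)/(2^j\ell_0)^{1/q}$, with $\tau_j=C2^{-\gamma j/q}$ and

$$e_j=C\sqrt v\,(2^j\ell_0)^{1/2-1/q}+C2^{-j/q}\lambda^{1-\nu/q}.$$

Together with (3.7), this proves (3.6) for all powers of two. Binary expansion and subadditivity extend it to all $n$. The bound on the expectation follows by integrating (3.1) with $q=4$. □

### 3.2. Pointwise and uniform minimax rates

Let $\mathcal P_s$ be the class of stationary sequences satisfying $(H_1)$ and $(H_2)$–$(H_4)$. Define $\mathcal P_s'$ in the same way with $(H_1')$. For $\mathcal P_s$ put

$$\psi_n=\overline\psi_n=n^{-s/(2s+d+d/a)}.$$

For $\mathcal P_s'$ put

$$\psi_n=\Big(\frac{\ln^{1/b}n}n\Big)^{s/(2s+d)},\qquad\overline\psi_n=\Big(\frac{\ln^{1+1/b}n}n\Big)^{s/(2s+d)}.$$

**Theorem 3.2.** *Let $\mathcal P$ be $\mathcal P_s$ or $\mathcal P_s'$, and let $x_0\in\mathcal S$. As $n\to\infty$,*

$$\inf_{\widetilde r}\sup_{\mathcal P}E|\widetilde r(x_0)-r(x_0)|\asymp\psi_n,\qquad\inf_{\widetilde r}\sup_{\mathcal P}E\sup_{x\in\mathcal S}|\widetilde r(x)-r(x)|\asymp\overline\psi_n,$$

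*where the infima are over all estimators based on $Z_1,\dots,Z_n$. Under $(H_5)$, the estimator (2.2) attains these rates with $h=\psi_n^{1/s}$ and $h=\overline\psi_n^{1/s}$, respectively. For $\mathcal P_s'$, its uniform rate also holds almost completely.*

The lower bounds are proved in Section 4. The upper bounds rest on the following lemma.

**Lemma 3.3.** *Assume $(H_2)$, $(H_3)$ and $(H_5)$, and put $D_l=\widehat g_l-E\widehat g_l$.*

*(i) Under $(H_1)$, for $2<\nu<1+a$,*

$$E\sup_{\mathcal S}|D_l|\le C(nh^{d+d/a})^{-1/2}+Cn^{1/\nu-1}h^{-d}.$$

*(ii) Under $(H_1')$, suppose that $nh^d\ge n^{\epsilon}$ for a fixed $\epsilon>0$, and put $u_n=(\ln^{1+1/b}n/(nh^d))^{1/2}$. Then, for large $n$,*

$$E|D_l(x_0)|\le C\Big(\frac{\ln^{1/b}n}{nh^d}\Big)^{1/2},\qquad E\Big(\sup_{\mathcal S}|D_l|-Cu_n\Big)_+\le n^{-3}.$$

*Proof.* By $(H_3)$, replacing $y^{-l}$ with the bounded Lipschitz function $\max(y,1/B)^{-l}$ does not change $D_l$ on $\mathcal S$. We make this replacement. Cover $\mathcal S$ by the cubes $h(i+[0,1]^d)$, $i\in\{0,\dots,\lceil1/h\rceil-1\}^d$. Applying $\sup_{[0,1]}|g|\le\int_0^1|g|+\int_0^1|g'|$ in each coordinate gives

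$$\sup_{\mathcal S}|D_l|\le\sum_{\alpha\in\{0,1\}^d}\int_{[0,1]^d}\max_i\big|h^{|\alpha|}(\partial^\alpha D_l)(h(i+u))\big|\,du.\tag{3.13}$$

For fixed $\alpha$ and $u$, the maximum equals $C(np)^{-1}\max_i|S_{n,i}|$ for an $h$-localized family built from $\partial^\alpha K$. Theorem 3.1 now gives (i).

For (ii), we have $|\mathrm{Cov}(\phi_i(Z_0),\phi_i(Z_k))|\le C\min(p,\eta_k/h)$. Splitting the sum over $k$ at $C\ln^{1/b}n$ yields

$$\mathrm{Var}\,S_{\ell,i}\le C\ell p\ln^{1/b}n\qquad(\ell\ge1).\tag{3.14}$$

This gives the pointwise bound.

Cut $[1,n]$ into blocks of length $\ell=\lfloor n^{\epsilon/4}\rfloor$, the last possibly shorter. Let $S$ be the contribution of the odd blocks to $S_{n,i}$, and let $S^*$ be the sum of independent copies of these block sums. Removing one block at a time in (2.1) gives

$$|Ee^{\mathrm itS}-Ee^{\mathrm itS^*}|\le C|t|n^2\eta_\ell/h.$$

Fourier inversion for a smooth function lying between $1_{[-1,1]}$ and $1_{[-2,2]}$ then gives

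$$P(|S|>2\lambda)\le P(|S^*|>\lambda)+Cn^2\eta_\ell/(h\lambda).$$

Take $\lambda=C_1np\,u_n$. The last term is smaller than any power of $1/n$. By (3.14) and Bernstein's inequality, $P(|S^*|>\lambda)\le n^{-7}$ when $C_1$ is large. The even blocks are treated in the same way. Since $m\le2^dn$ and $|S_{n,i}|\le2n$, we get $E(\max_i|S_{n,i}|-4\lambda)_+\le Cn^{-5}$. Inserting this in (3.13) proves (ii). □

*Proof of the upper bounds in Theorem 3.2.* On $\mathcal S$ we have $0\le r\le B^2$, and hence

$$|\widehat r-r|\le2B|\widehat g_1-g_1|+2B^3|\widehat g_2-g_2|.$$

Taylor's formula gives $\sup_{\mathcal S}|E\widehat g_l-g_l|\le Ch^s$. For $\mathcal P_s'$, apply Lemma 3.3(ii); Markov's inequality gives the almost complete statement.

For $\mathcal P_s$, the first term in Lemma 3.3(i) equals $Ch^s$. The second is no larger provided that

$$\frac1\nu\le\frac{s+d/a}{2s+d+d/a}.$$

The right side exceeds $1/(1+a)$ because $(a-1)s>0$. So such a $\nu<1+a$ exists. □

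**Remark 3.4.** The same proofs apply to the kernel density estimator. They improve the logarithmic factor of [14] from $\ln^{2+2/b}n$ to $\ln^{1+1/b}n$, for stationary data and smooth kernels, without joint densities. If all pairs $(X_0,X_k)$, $k\ge1$, do have uniformly bounded densities, the covariances are $O(p^2)$. The logarithm in (3.14) then disappears, and under $(H_1')$ the rates of the independent case are recovered.

## 4. Lower bounds

We use sequences that occasionally repeat an observation. Holding constructions are a classical source of sharp examples under mixing; see [8].

Let $\mu_0,\mu_1$ be laws on $\Lambda\times\{1,2\}$, let $k\ge1$ and let $0<w\le1/2$. Define $\vartheta$ by $(1-\vartheta)^k=1-w$, so that $\vartheta\le2w/k$. Take independent variables $\zeta_t\sim\mathrm{Bernoulli}(\vartheta)$, $\xi_t\sim\mu_0$ and $\chi_t\sim\mu_1$. If some $t'\in(t-k,t]$ has $\zeta_{t'}=1$, set $Z_t=\chi_{t'}$ for the latest such $t'$. Otherwise set $Z_t=\xi_t$.

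**Lemma 4.1.** *This sequence is stationary with marginal law $(1-w)\mu_0+w\mu_1$. It satisfies (2.1) with $\eta_j=(6d+2)w\,1_{\{j<k\}}$.*

*Proof.* Only the last claim needs an argument. Resample all variables of index at most $0$. This gives a copy $Z^*$ of $Z$ that is independent of $(Z_t)_{t\le0}$. The two sequences agree from time $k$ on. They agree from time $1$ on unless one of them has $\zeta_t=1$ for some $t\in(-k,0]$, an event of probability at most $2w$. The state space has diameter $3d+1$, and (2.1) follows. □

Fix a smooth function $\theta$ supported in $(-1/2,1/2)^d$, with $0\le\theta\le\theta(0)=1$. If $Y\in\{1,2\}$ and $\pi(x)=P(Y=1\mid X=x)$, then

$$r=\frac{2(1+\pi)}{1+3\pi},\qquad\Big|\frac{dr}{d\pi}\Big|\ge\frac14.\tag{4.1}$$

*Proof of the lower bounds in Theorem 3.2.* Let $h$ be the bandwidth given in the theorem. Take $M$ disjoint cubes of side $h$ with centers $x_1,\dots,x_M\in\mathcal S$, where $x_1=x_0$. Call their union $\mathcal E$, and set $w=Mh^d/3^d$.

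Under $\mu_0$, let $X$ be uniform on $\Lambda\setminus\mathcal E$, with $\pi=1/2$. Under $\mu_1$, let $X$ be uniform on $\mathcal E$, with

$$\pi(x)=\tfrac12\ \text{ under hypothesis }0,\qquad\pi(x)=\tfrac12+c_0h^s\theta\Big(\frac{x-x_i}h\Big)\ \text{ under hypothesis }i\in[1,M].$$

In every case $X_0$ is uniform on $\Lambda$, and $(H_2)$–$(H_4)$ hold if $c_0$ is small. By (4.1), the regression functions are pairwise separated by $c_0h^s/4$ in the supremum norm. When $M=1$, the separation occurs at $x_0$.

The sample is a function of $(\zeta_t,\zeta_t\chi_t,\xi_t)_{-k<t\le n}$. For $k\le n$, its laws $P_i$ therefore satisfy

$$\mathrm{KL}(P_i,P_0)\le(n+k)\,\vartheta\,\frac{4c_0^2h^{2s}}M\le\frac{16c_0^2\,nh^{2s+d}}k.$$

With $c_1>0$ small, choose the parameters as follows.

| Class and loss | $k$ | $M$ |
|---|---|---|
| $\mathcal P_s$, both losses | $\lfloor c_1h^{-d/a}\rfloor$ | $1$ |
| $\mathcal P_s'$, pointwise | $\lfloor c_1\ln^{1/b}n\rfloor$ | $1$ |
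| $\mathcal P_s'$, uniform | $\lfloor c_1\ln^{1/b}n\rfloor$ | $\lfloor h^{-d/2}\rfloor$ |

For large $n$, $(6d+2)w$ is at most $Ak^{-a}$ in the first case and at most $Ae^{-ak^b}$ in the other two. By Lemma 4.1, all the sequences belong to the class.

In each case $nh^{2s+d}\le Ck\ln(M+1)$. Thus $\mathrm{KL}(P_i,P_0)\le\frac1{16}\ln(M+1)$ for small $c_0$. Under this bound, the inequalities of Le Cam and Fano [17, Theorems 2.2 and 2.5] show that any estimator errs by at least half the separation, under some $P_i$, with probability bounded below by an absolute constant. The risk is therefore at least $ch^s$. □

The optimal bandwidth depends on both $s$ and $a$. The next result shows that ignorance of both can cost a power of $n$, because dependence can imitate roughness.

**Theorem 4.2.** *Let $a>1$, $0<s<d/(a-1)$ and $\tau=\dfrac{as}{(a+1)(s+d)}$. For large $n$, every estimator has risk at least $cn^{-\tau}$ at $x_0$, either for an independent sequence in $\mathcal P_s$ or for a sequence that belongs to $\mathcal P_{s'}$ for every $s'$.*

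Here $\tau<s/(2s+d)<1/2$. For large $s'$, the minimax rates of both classes, pointwise or uniform, are thus smaller than $n^{-\tau}$ by a power of $n$. No estimator attains them simultaneously.

*Proof.* Let $\mu$ be uniform on $\Lambda\times\{1,2\}$, and let $e(x)=c_0h^s\theta((x-x_0)/h)$. Define $w$ and $\mu_1$ by

$$w\,d\mu_1=e(x)1_{\{y=1\}}\,d\mu,$$

and set $\mu_0=(\mu-w\mu_1)/(1-w)$. Then $w$ is a constant multiple of $h^{s+d}$. Take $k=\lfloor c_1w^{-1/a}\rfloor$, and choose $h$ so that $nw^{1+1/a}=c_1/16$. This gives $h^s\asymp n^{-\tau}$.

For small $c_1$, the sequence of Lemma 4.1 satisfies $(H_1)$. Its marginal law is $\mu$, so $g_1$ and $g_2$ are constant on $\Lambda$, and it belongs to every $\mathcal P_{s'}$. For small $c_0$, the independent sequence with law $\mu_0$ belongs to $\mathcal P_s$. By (4.1), the two regression functions differ by at least $c_0h^s/16$ at $x_0$.

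With probability at least $1-(n+k)\vartheta\ge1/2$, all the $\zeta_t$ with $-k<t\le n$ vanish. Hence the law of the dependent sample dominates $\frac12\mu_0^{\otimes n}$. By the triangle inequality, the risk under independence plus twice the risk under dependence is at least $c_0h^s/16$. □

**Comments.**

- For sequences with values in $\Lambda\times[1,2]$, one has $\eta_k\le C\alpha_k\le C\beta_k$, where $\alpha_k$ and $\beta_k$ are the usual mixing coefficients. The coupling in Lemma 4.1 gives $\beta_j\le2w1_{\{j<k\}}$. For such sequences, Theorem 3.2 therefore holds with the same rates under α-mixing and under β-mixing. Passing from absolute regularity to η-dependence costs only a constant factor.
- We do not treat $a\le1$ in $(H_1)$, or responses that approach zero near $\mathcal S$. Nor do we determine the rates for the smaller class with polynomial decay and bounded joint densities.

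## 5. Appendix

The first lemma converts (2.1) into a covariance bound that is free of the dimension. The use of Grothendieck's inequality for this purpose comes from Dehling and Philipp [4].

**Lemma 5.1.** *Let $I,I'$ be intervals of $\ell$ integers at distance at least $k$. Let $F$ map $(\mathbb R^{d+1})^\ell$ to finitely supported real sequences, with $|F(z)-F(z')|_1\le L|z-z'|_1$. Put $J=\lfloor F(Z_I)+\xi\rfloor$ and $J'=\lfloor F(Z_{I'})+\xi'\rfloor$, where all coordinates of $\xi,\xi'$ are independent, uniform on $[0,1)$ and independent of $Z$. For bounded maps $\Psi,\Psi'$ into a real or complex Hilbert space,*

$$\big|E\langle\Psi(J),\Psi'(J')\rangle-\langle E\Psi(J),E\Psi'(J')\rangle\big|\le C\ell L\eta_k\|\Psi\|_\infty\|\Psi'\|_\infty.$$

*Proof.* We have $P(\lfloor x+\xi\rfloor\ne\lfloor x'+\xi\rfloor)\le|x-x'|_1$. So for real $\psi$ with $|\psi|\le1$, the function $z\mapsto E\psi(\lfloor F(z)+\xi\rfloor)$ is $2L$-Lipschitz. By (2.1), the absolutely summable matrix

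$$c_{uu'}=P(J=u,J'=u')-P(J=u)P(J'=u')$$

satisfies $|\sum c_{uu'}\psi(u)\psi'(u')|\le4\ell L\eta_k$ whenever $|\psi|,|\psi'|\le1$. Grothendieck's inequality [13] states that such a bound persists, up to an absolute factor, when products of scalars in $[-1,1]$ are replaced by inner products of vectors in the unit ball of a real Hilbert space. The complex case follows by taking real and imaginary parts. □

**Lemma 5.2.** *Assume $(H_1)$ and $(H_2)$, and let $\kappa=\min(1,(a-1)/4)$. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every $h$-localized family satisfies*

$$EH_n(\lambda)^\kappa\le C_\varepsilon n\lambda^{-1-a}\qquad\text{for all }n\ge1\text{ and }\lambda\ge C_\varepsilon np^{1-\varepsilon}.$$

*Proof.* For $\delta\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_\delta$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $\delta$. Put $N_I(Q)=\#\{t\in I:X_t\in Q\}$ and

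$$W=W(n,\lambda,\delta)=\sum_{Q\in\mathcal D_\delta}\lfloor N_{[1,n]}(Q)/\lambda\rfloor,\qquad R=n/\lambda.$$

Then $W\le R$, and $W$ is nondecreasing in $\delta$. Fix $\epsilon_0=\min(\kappa,\varepsilon/2)$. For $D\ge0$, consider the following statement.

$(P_D)$ *For every $\epsilon\in(\epsilon_0,2\epsilon_0]$ there are $c\in(0,1]$ and $C$ such that $EW^\kappa\le Cn\lambda^{-1-a}R^D$ whenever $R\ge1$ and $\delta^d\le cR^{-1-\epsilon}$.*

The lemma follows from $(P_0)$. Indeed, for the dyadic $\delta\in[h,2h)$ we have $H_n(\lambda)\le5^dW(n,3^{-d}\lambda,\delta)$; moreover $W=0$ when $R<1$, and $p^{1/(1+\epsilon)}\le p^{1-\varepsilon}$.

We prove $(P_D)$ for one large $D$ and then lower $D$ in finitely many steps. Since $W^\kappa\le W\le n/\lambda$, we may assume $\lambda\ge16$ throughout. For $Q\in\mathcal D_\delta$, put $\psi_Q(x)=(1-\mathrm{dist}_\infty(x,Q)/\delta)_+$. Let $3Q$ be the union of $Q$ and its neighbours. Then

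$$1_Q\le\psi_Q\le1_{3Q},\qquad\sum_Q\psi_Q\le3^d,\qquad\sum_Q|\psi_Q(x)-\psi_Q(x')|\le C|x-x'|_1/\delta.$$

• **A crude bound.** By monotonicity we may take the largest admissible $\delta$, so that $\delta^{-d}\le CR^3$. Each $E\psi_Q(X_0)$ is at most $B3^d\delta^d$. Group the cubes greedily into at most $C\delta^{-d}$ groups, so that each group sum $\psi=\sum\psi_Q$ satisfies $E\psi(X_0)\le2B3^d\delta^d$. For small $c$ this gives $nE\psi(X_0)\le\lambda/2$.

Fix an even $q_0>2a$. We claim that

$$E\Big(\sum_{t=1}^n(\psi(X_t)-E\psi(X_t))\Big)^{q_0}\le C\delta^{-1}n^{q_0-a}.\tag{5.1}$$

This is a variant of the moment method of [6]. Expand the power. If one index is at distance at least $k\ge1$ from all the others, two applications of (2.1) bound the corresponding term by $C\delta^{-1}k^{-a}$. The tuples in which every index has another within distance $k\le n$ split into at most $q_0/2$ clusters. Their number is therefore at most $Cn^{q_0/2}k^{q_0/2}$. Summing over dyadic ranges of $k$ proves (5.1).

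If $W\ge1$, the centered sum of some group is at least $\lambda/2$. Hence

$$EW^\kappa\le CR\,\delta^{-d-1}R^{q_0}n^{-a}\le Cn\lambda^{-1-a}R^{q_0+7},$$

which is $(P_{q_0+7})$.

• **The time scale of a cluster.** Put

$$\ell_j=2^j\lfloor\lambda/16\rfloor,\qquad\lambda_j=\frac{\lambda}{32(j+1)^2}.$$

We use the levels $j\ge0$ with $\ell_j<n$; for these, $2^j\le32R$. A *$j$-interval* is a set $(i\ell_j,(i+1)\ell_j]\cap\mathbb Z$. A *$j$-pair* consists of two $j$-intervals that meet $[1,n]$ and are separated by one or two $j$-intervals. There are at most $4n/\ell_j$ such pairs.

Every subset of $[1,n]$ with at least $\lambda/2$ points has at least $\lambda_j$ points in both members of some $j$-pair. Suppose not, and let $b_j$ be the largest number of its points in two adjacent $j$-intervals. Among four consecutive $j$-intervals, those containing at least $\lambda_j$ points must lie within two adjacent ones. So $b_{j+1}\le b_j+2\lambda_j$, while $b_0\le\lambda/8$. The set would then have at most $\lambda/8+2\sum_j\lambda_j<\lambda/2$ points, a contradiction.

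The visit times to a cube $Q$ contain $\lfloor N_{[1,n]}(Q)/\lambda\rfloor$ disjoint sets of size $\lfloor\lambda\rfloor$. Assign each of these sets to a pair as above. For any dyadic numbers $\delta_j\in[\delta,1]$, we obtain

$$W\le\sum_j\sum_{j\text{-pairs }(I,I')}V_{I,I'},\qquad V_{I,I'}=\sum_{Q\in\mathcal D_{\delta_j}}\min\Big(\Big\lfloor\frac{N_I(Q)}{\lambda_j}\Big\rfloor,\Big\lfloor\frac{N_{I'}(Q)}{\lambda_j}\Big\rfloor\Big).\tag{5.2}$$

• **The choice of spatial scales.** Assume $(P_D)$, and fix $\epsilon_0<\epsilon'<\epsilon\le2\epsilon_0$. Let $\delta_j$ be the largest dyadic number with $\delta_j^d\le c_12^{-j(1+\epsilon)}$. Put

$$\lambda_j'=\frac{\lambda_j}{2\cdot3^d},\qquad R_j=\frac{\ell_j}{\lambda_j'}\asymp2^j(j+1)^2,$$

and note that $R_j\ge1$. Choose $c_1\le1$ so small that $(P_D)$, with exponent $\epsilon'$, applies to $(\ell_j,\lambda_j',\delta_j)$ for all $j$. Then choose $c$ so small that $\delta^d\le cR^{-1-\epsilon}$ implies $\delta\le\delta_j$ at every level used.

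• **The contribution of one pair.** For a $j$-pair, apply Lemma 5.1 to

$$F_Q=\Big(\frac2{\lambda_j}\sum_{t\in I}\psi_Q(X_t)-1\Big)_+,\qquad Q\in\mathcal D_{\delta_j},$$

with $L=C/(\lambda_j\delta_j)$ and $k=\ell_j$. The rounded vector satisfies

$$\lfloor N_I(Q)/\lambda_j\rfloor\le J_Q\le2N_I(3Q)/\lambda_j.$$

Let $\mathcal H=\{(Q,i):1\le i\le J_Q\}$ and $w=|\mathcal H|$, and define $\mathcal H',w'$ from $J'$. Then $V_{I,I'}\le|\mathcal H\cap\mathcal H'|$. Also, $w$ is at most $3^d$ times a copy of $W(\ell_j,\lambda_j',\delta_j)$. Therefore

$$w\le CR_j,\qquad Ew^\kappa\le C\ell_j\lambda_j^{-1-a}R_j^D.$$

By Markov's inequality, each $(Q,i)$ belongs to $\mathcal H$ with probability at most $\theta_j=C(j+1)^22^{-j\epsilon}$.

Set $\Psi=w^{(\kappa-1)/2}1_{\mathcal H}\in\ell^2$, with $\Psi=0$ if $w=0$, and define $\Psi'$ likewise. Then $|\Psi|_2^2=w^\kappa$. The Cauchy–Schwarz inequality in each coordinate gives $|E\Psi|_2^2\le\theta_jEw^\kappa$. For $0<\tau\le1$, comparing $|\mathcal H\cap\mathcal H'|$ with $\tau\max(w,w')$ shows that

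$$|\mathcal H\cap\mathcal H'|^\kappa\le\tau^\kappa\big(w^\kappa+(w')^\kappa\big)+\tau^{-1}\langle\Psi,\Psi'\rangle.$$

By Lemma 5.1,

$$EV_{I,I'}^\kappa\le(2\tau^\kappa+\theta_j/\tau)\,Ew^\kappa+\frac{CR_j^\kappa\,\ell_j^{1-a}}{\tau\lambda_j\delta_j}.$$

• **Summation.** Take $\tau=2^{-j\epsilon_0/2}$. From (5.2) and the subadditivity of $x\mapsto x^\kappa$,

$$EW^\kappa\le Cn\lambda^{-1-a}\sum_{2^j\le32R}(j+1)^C\Big(2^{j(D-\kappa\epsilon_0/2)}+2^{j(\epsilon_0/2+\kappa+(1+\epsilon)/d-a)}\Big).$$

The coefficient of $j$ in the second exponent is at most $\frac72\kappa+1-a<0$. The sum is thus at most $CR^{D'}$, where $D'=(D-\kappa\epsilon_0/4)_+$. Hence $(P_D)$ implies $(P_{D'})$, and finitely many steps give $(P_0)$. □

**Lemma 5.3.** *Assume $(H_1)$ and $(H_2)$, and choose $\varepsilon$ and $q$ as in the proof of Theorem 3.1. Then (3.4) holds for all $n\ge1$.*

*Proof.* Let $T$ be the largest power of two not exceeding $p^{-1-1/a+4\varepsilon}$.

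• **The case $n\le T$.** Put $M=C_\varepsilon np^{1-\varepsilon}$ and $\pi(\mu)=(P(N_i\ge\mu))_{i\le m}$. Since $\sigma_i(n)\le\|N_i\|_2$, (3.5) gives

$$|\sigma(n)|_q\le2Mm^{1/q}+2\sum_\mu\mu\,|\pi(\mu)|_{q/2}^{1/2}.\tag{5.3}$$

The first term is at most $Cnp^{1-2\varepsilon}\le C\sqrt{nv}$. By Markov's inequality, Minkowski's inequality and Lemma 5.2,

$$|\pi(\mu)|_\infty\le Cnp/\mu,\qquad|\pi(\mu)|_{1/\kappa}\le EH_n(\mu)^\kappa\le Cn\mu^{-1-a}.$$

With $\theta=2/(q\kappa)<1/a$, we have both $|\pi|_{q/2}\le|\pi|_{1/\kappa}$ and $|\pi|_{q/2}\le|\pi|_{1/\kappa}^\theta|\pi|_\infty^{1-\theta}$. Writing $x=\mu p^{1/a}$, this yields

$$\mu^2|\pi(\mu)|_{q/2}\le Cnv\min(x^{1-a},x^{1-a\theta}).$$

The two exponents have opposite signs, so the dyadic sum in (5.3) is at most $C\sqrt{nv}$.

• **The case $n>T$.** Use the blocks of (3.8) and (3.9) with $\ell_0=T$, and put $M=C_\beta\ell p^{1-\beta}$. Clip the two uncentered block sums of $\phi_i$ to $[-M,M]$. Clipping does not increase their variances. By (2.1), the covariance of the clipped sums is at most $2\ell M\eta_k/h$ in absolute value. By Lemma 5.2 with exponent $\beta$, each discarded part has second moment at most

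$$E(N_i-M)_+^2\le C\ell M^{1-a}.$$

Consequently,

$$\sigma_i(2\ell)\le\sqrt2\,\sigma_i(\ell)+2\sigma_i(k)+C\sqrt\ell\,\big(Mk^{-a}/h+M^{1-a}\big)^{1/2}.$$

Using $h\ge p$, (3.8) and the definition of $T$, we find

$$Mk^{-a}/h\le Cv\,p^{(1-4\varepsilon)(a-1)-\beta}\,2^{-j(a-1)/2},\qquad M^{1-a}\le Cv\,p^{(\beta-4\varepsilon)(a-1)}\,2^{-j(a-1)}.$$

By (3.2), both are at most $Cvp^{2\varepsilon}2^{-j(a-1)/2}$. Take $\ell^q$ norms and recall that $m^{1/q}\le Cp^{-\varepsilon}$. The numbers $y_j=|\sigma(2^jT)|_q/\sqrt{2^jT}$ then satisfy

$$y_{j+1}\le y_j+C2^{-\gamma j/2}\max_{i\le j}y_i+C\sqrt v\,2^{-j(a-1)/4}.$$

The first case gives $y_0\le C\sqrt v$, so (3.12) gives $y_j\le C\sqrt v$ for all $j$. Binary expansion and the subadditivity of $|\sigma(n)|_q$ finish the proof. □

## References

1. Ango Nze, P., Bühlmann, P., & Doukhan, P. (2002). Weak dependence beyond mixing and asymptotics for nonparametric regression. *The Annals of Statistics, 30*, 397–430.
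2. Bertin, K., Fermín, L., & Padrino, M. A. (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.
3. Bradley, R. C., & Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *Journal of Multivariate Analysis, 16*, 335–367.
4. Dehling, H., & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability, 10*, 689–701.
5. Djeniba, H., Leulmi, S., & Mezhoud, K. A. (2025). Nonparametric relative error regression estimator under η-weak dependence with geometric rate. *Gulf Journal of Mathematics, 19(2)*, 61–76.
6. Doukhan, P., & Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and Their Applications, 84*, 313–342.
7. Doukhan, P., & Louhichi, S. (2001). Functional estimation of a density under a new weak dependence condition. *Scandinavian Journal of Statistics, 28*, 325–341.
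8. Doukhan, P., Massart, P., & Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 30*, 63–82.
9. Doukhan, P., & Neumann, M. H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Processes and Their Applications, 117*, 878–903.
10. Jones, M. C., Park, H., Shin, K. I., Vines, S. K., & Jeong, S. O. (2008). Relative error prediction via kernel regression smoothers. *Journal of Statistical Planning and Inference, 138*, 2887–2898.
11. Park, H., & Stefanski, L. A. (1998). Relative error prediction. *Statistics and Probability Letters, 40*, 227–236.
12. Peligrad, M. (1987). On the central limit theorem for ρ-mixing sequences of random variables. *The Annals of Probability, 15*, 1387–1394.
13. Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society, 49*, 237–323.
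14. Ragache, N., & Wintenberger, O. (2006). Convergence rates for density estimators of weakly dependent time series. In *Dependence in Probability and Statistics* (Lecture Notes in Statistics, Vol. 187). Springer. arXiv:math/0603254.
15. Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.
16. Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics, 10*, 1040–1053.
17. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
18. Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probability Theory and Related Fields, 107*, 467–492.
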